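# Learning sparse polynomials in nearly linear time under every Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the problem of learning a polynomial of degree $d$ in $p$ dependent features from noisy random examples. Enumerating the monomials takes time of order $p^d$. Algorithms whose exponent of $p$ is free of $d$ have required independent features, a single noiseless monomial, a heredity or detectability assumption, or at least $p$ examples. We remove these requirements for Gaussian features. For every unknown covariance matrix, singular or not, a polynomial with $s$ bounded coefficients can be learned to accuracy $\epsilon$ from $C_d(s/\epsilon)^{O(d)}\log p$ examples, in time nearly linear in $p$. Sparsity can be replaced by an $\ell_1$ bound on the coefficients. When no feature is nearly determined by the others, the dependence on $\epsilon$ improves to $\epsilon^{-4}$, which matches a statistical query lower bound. In that case a second procedure, quadratic in $p$, recovers the monomials exactly at a cost polynomial in $s$ and in the inverse of the smallest coefficient.

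## 1. Introduction

Polynomial regression is the basic model for a response driven by interactions among features. In genetics, chemistry and recommendation systems, the number of features $p$ is large, the features are correlated, and few of the $O(p^d)$ interactions of order at most $d$ matter. The Lasso applied to all monomials needs a number of examples only polylogarithmic in $p$, but its running time is at least of order $p^d$. For Boolean features, an exponent growing with $d$ is believed to be unavoidable, because the problem contains sparse parity with noise.

Continuous features behave differently. Andoni, Panigrahy, Valiant and Zhang [2] used moments of the squared response to learn polynomials with $s$ monomials in time $C_d\,\mathrm{poly}(p,s,1/\epsilon)$, for independent Gaussian or uniform features. Andoni, Dudeja, Hsu and Vodrahalli [1] turned to correlated Gaussian features and to sample sizes polylogarithmic in $p$. They learned a single noiseless monomial by taking logarithms, which leaves sums of monomials and additive noise unresolved. Chen and Meka [6] learned nondegenerate polynomials of a few linear forms from noiseless Gaussian examples. Their method, like later work on multi-index models [7, 8], uses at least $p$ examples.

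A parallel literature treats interaction screening. Hao and Zhang [12] assumed heredity, under which interactions come with main effects. Jiang and Liu [16] and Kong et al. [18] screened by conditional variances or squared responses, assuming that the relevant features are detectable by these statistics. Fan et al. [10] showed that, in two-class Gaussian classification, variances identify the interacting features after multiplication by the precision matrices, which they assume to be sparse. Subquadratic algorithms for $d=2$ appear in [20, 21].

To our knowledge, it has remained open whether noisy sparse polynomials in correlated Gaussian features can be learned from polylogarithmically many examples in time $p^{O(1)}$, with an exponent free of $d$.

Three small examples show where the difficulty lies. Let the features be standard normal, and let $\xi$ be independent noise.

- If $Y=X_1X_2X_3+\xi$ and the features are independent, then $Y$ is uncorrelated with every function of two features. Yet $E(Y^2\mid X_1)=X_1^2+E\xi^2$ reveals $X_1$.
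- If instead all pairs of features have correlation $1/2$, then $E(Y^2\mid X_j)$ is nonconstant for all $p$ features.
- If $Y=(X_1-X_2/2)X_3+\xi$ and the only nonzero correlation is $\mathrm{corr}(X_1,X_2)=1/2$, then the relevant feature $X_2$ is independent of $Y$.

Correlation thus produces both false positives and false negatives. Whitening is not available either, since a general covariance matrix cannot be estimated from $O(\log p)$ examples.

In this paper we answer the open question affirmatively. Our procedure maintains a few linear combinations of the features and regresses each feature on them. It then tests whether the residual affects the second moment of the response. A positive test yields a new relevant combination. When all tests are negative, the current combinations are nearly sufficient for prediction. Table 1 compares the resulting guarantee with earlier ones.

**Table 1.** *Dependence on $p$, with all other parameters fixed.*

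| Method | Features | Target | Noise | Examples | Time |
|---|---|---|---|---|---|
| Lasso on monomials | any Gaussian | $\ell_1$-bounded | yes | $\mathrm{polylog}\,p$ | $\Omega(p^d)$ |
| [2] | independent | sparse | yes | $\mathrm{poly}(p)$ | $\mathrm{poly}(p)$ |
| [1] | correlated Gaussian | one monomial | no | $\mathrm{polylog}\,p$ | $\mathrm{poly}(p)$ |
| [6] | Gaussian | nondegenerate, low rank | no | $p\,\mathrm{polylog}\,p$ | $\mathrm{poly}(p)$ |
| Theorem 1 | any Gaussian | $\ell_1$-bounded | yes | $O(\log p)$ | $O(p\log p)$ |

We make three contributions. First, we obtain logarithmic sample size and nearly linear time with no condition on eigenvalues, heredity or minimum signal strength. Second, when conditional variances are bounded below, we select variables without false positives and reach accuracy $\epsilon$ at a cost of order $\epsilon^{-4}$. This exponent is optimal for fast statistical query algorithms. Third, under the same condition, we recover all monomials at a cost whose exponent in $s$ is free of $d$.

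Section 2 sets up the model and explains the method. Section 3 gives the screening procedure and its guarantee, and Section 4 treats the selection of variables and monomials. Section 5 discusses limitations. All proofs are in Section 6.

## 2. Model setting and motivation

We observe independent copies of $(\mathbf x,Y)$, where
$$Y=f(\mathbf x)+\xi,\qquad \mathbf x=(X_1,\dots,X_p)^T\sim N(\mu,\Sigma),$$
and $f$ is a polynomial of degree at most $d$. None of $\mu$, $\Sigma$ and $f$ is known. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|$ for the Euclidean norm. For a polynomial $g$ in $\mathbf x$, $|g|_1$ is the sum of the absolute values of its coefficients.

Throughout, $p\ge2$, $\epsilon,\delta\in(0,1/2]$, and $C$ denotes an absolute constant. Time counts arithmetic operations, and $\tilde O$ hides factors polylogarithmic in $1/\epsilon$ and $1/\delta$.

Represent the features as $X_j=\mu_j+\langle v_j,w\rangle$ with $w\sim N(0,I_p)$, and put $F(w)=f(\mathbf x)$. Then
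$$\nabla F=\sum_{j=1}^p\partial_jf(\mathbf x)\,v_j. \tag{1}$$
Let $D_u=\langle u,\nabla\rangle$. The vectors $v_j$ are unknown, so an algorithm stores a vector $u=\sum_j\beta_jv_j$ through its coefficients $\beta$.

Our statistics are the averaged derivatives of the squared regression function,
$$T_l(u_1,\dots,u_l)=E\,[D_{u_1}\cdots D_{u_l}(F^2)],\qquad 1\le l\le 2d,$$
and we abbreviate $T_l(u,\dots,u)$ to $T_l(u)$. They can be estimated without knowing $\mu$ or $\Sigma$. Let $\omega=e^{2\pi i/3}$, take two further independent examples, and put $\tilde w=w+\omega w'+\omega^2w''$. Since $1+\omega+\omega^2=0$, the bilinear product
$$\langle u,\tilde w\rangle=\beta^T(\mathbf x+\omega\mathbf x'+\omega^2\mathbf x'')$$
is observable. Lemma 1 below shows that
$$T_l(u_1,\dots,u_l)=E\Big[Y^2\prod_{a=1}^l\langle u_a,\tilde w\rangle\Big]. \tag{2}$$

The method rests on three observations.

First, a nonconstant polynomial is unbounded. If $F$ varies along $u$, then $E F(w+tu)^2$ must grow with $t$. The derivatives of this function at $t=0$ are the $T_l(u)$, so they cannot all be small. Lemma 2 makes this quantitative and takes the place of a detectability assumption.

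Second, $p$ directions suffice to certify a subspace. Let $U$ be a subspace, let $P_U$ be the orthogonal projection onto it, and let $u_j=P_{U^\perp}v_j$. Applying the Gaussian Poincaré inequality conditionally on $P_Uw$, and then using (1), we get
$$\|F-E(F\mid P_Uw)\|_2^2\le E|P_{U^\perp}\nabla F|^2=\sum_jE[\partial_jf\cdot D_{u_j}F]\le\Big(\sum_j\|\partial_jf\|_2\Big)\max_j\|D_{u_j}F\|_2. \tag{3}$$
No eigenvalue of $\Sigma$ enters this bound.

Third, a residual $u_j$ with a large statistic may belong to an irrelevant feature. However, the gradient of $T_l$ at $u_j$ is a combination of relevant features with bounded $\ell_1$ norm. It can therefore be estimated from $O(\log p)$ examples and added to $U$.

## 3. Sampling property of residual moment screening

### 3.1. Technical assumptions

**Condition 1** (Normalization and noise). We have $EX_j^2\le1$ for all $j$, and $\|f\|_2\le1$. The noise is independent of $\mathbf x$, with $E\xi=0$ and $E\xi^4\le\sigma^4$.

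**Condition 2** (Complexity). For some $\Lambda\ge1$, we have $\sum_j\|\partial_jf\|_2\le\Lambda$. The polynomial $f$ is a function of at most $k$ linear forms in $\mathbf x$, where $k\ge1$.

The algorithms are given $d$ and the numerical bounds in the conditions. The bounds on $X_j$ and $f$ in Condition 1 only fix the scale. The second part of Condition 2 always holds with $k=p$.

The functional in Condition 2 was used as a sparsity penalty by Rosasco et al. [19]. There are two useful ways to bound it, both consequences of the Gaussian inequalities in Section 6.1.

- For every $\Sigma$, it is at most $d(2d)^{d/2}|f|_1$.
- If $f$ depends on a set $S$ of $k$ features, it is at most $\{kd/\lambda_{\min}(\Sigma_{SS})\}^{1/2}$. Indeed, $\lambda_{\min}(\Sigma_{SS})\sum_j\|\partial_jf\|_2^2\le E|\nabla F|^2\le d$. This bound places no restriction on the irrelevant features.

### 3.2. Oracle-assisted screening

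We first describe the procedure with an oracle that supplies approximate population quantities. Put
$$K=(2000d)^d,\quad R=K\sqrt d,\quad \tau=\frac14\Big(\frac{\epsilon^2}{16d\Lambda}\Big)^{2d},\quad m_0=\frac{4R^2}{\tau^2}.$$
Start from $U=\{0\}$ and repeat the following steps.

**(S1)** For each $j$, obtain $\hat u_j$ within distance $\tau/(2R)$ of $u_j=P_{U^\perp}v_j$.

**(S2)** For each $j$ and $1\le l\le2d$, obtain $\hat T_{jl}$ within $\tau$ of $T_l(\hat u_j)$. If all $|\hat T_{jl}|\le3\tau$, stop.

**(S3)** Otherwise choose $(j,l)$ with $|\hat T_{jl}|>3\tau$. Obtain $z$ within distance $\tau/8$ of
$$z^*=E\big[\nabla D_{\hat u_j}^{\,l-1}(F^2)\big],$$
and replace $U$ by $U+\mathbb Rz$.

Growing a subspace one direction at a time is common in work on multi-index models [6, 7, 8]. Step (S3) is a tensor power step, related to the gradient steps on Hermite statistics in [9].

**Proposition 1.** *Under Conditions 1 and 2, the procedure stops after at most $\min\{m_0,\,k\log_2m_0\}$ executions of* (S3). *The final subspace satisfies*
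$$\|F-E(F\mid P_Uw)\|_2\le\epsilon/2.$$

Thus the dimension of $U$ is bounded independently of $p$, however many features are correlated with the response.

### 3.3. Screening with an unknown covariance matrix

We implement (S1) by least squares, (S2) through (2), and (S3) by a greedy sparse approximation. We then regress $Y$ on the polynomials of degree at most $d$ in the selected linear combinations.

**Theorem 1.** *Assume Conditions 1 and 2, and let*
$$N=\min\Big\{\Big(\frac{2kd\Lambda}{\epsilon}\Big)^{Cd},\ \Big(\frac{2d\Lambda}{\epsilon}\Big)^{Cd^2}\Big\}\,(1+\sigma^4)\log\frac p\delta.$$
*There is an algorithm that uses at most $N$ examples and time $\tilde O(pN)$. With probability at least $1-\delta$, it returns a polynomial $\hat f$ of degree at most $d$ with $\|\hat f-f\|_2\le\epsilon$.*

The output is represented as a polynomial in the selected combinations. A polynomial with $s$ monomials involves at most $sd$ features, which gives the following consequence.

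**Corollary 1.** *Assume Condition 1, and let $f$ have at most $s$ monomials, with coefficients in $[-1,1]$. For every $\Sigma$, the conclusion of Theorem 1 holds with $N=C_d(s/\epsilon)^{Cd}(1+\sigma^4)\log(p/\delta)$, where $C_d$ depends only on $d$.*

The second term of the minimum in Theorem 1 covers dense polynomials with bounded $|f|_1$. In the first term, an exponent of order $d$ is necessary. For $\Sigma=I$ and $\Lambda=\sqrt{kd}$, the class contains the unit ball of a linear space of dimension $\binom{k+d}{d}$.

Removing the dependence on $\Lambda$ would, already for $d=1$, solve ill-conditioned sparse linear regression from few examples. No efficient algorithm is known for that problem [17].

## 4. Post-screening variable selection

Prediction is possible even when features are duplicated, but identifying the relevant features is not. In this section we add the following assumption.

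**Condition 3** (Conditional variances). For some $\lambda\in(0,1]$ and all $j$, we have $\operatorname{var}(X_j\mid X_i,\ i\ne j)\ge\lambda$.

Condition 3 holds when $\lambda_{\min}(\Sigma)\ge\lambda$. It requires neither a bound on $\lambda_{\max}(\Sigma)$ nor sparsity of $\Sigma$ or $\Sigma^{-1}$.

### 4.1. Selection of variables and the dependence on accuracy

We alternate between screening the current residual at a fixed relative accuracy and refitting on the features found to be influential.

**Theorem 2.** *Assume Conditions 1 and 3, and let $f$ depend on a set $S$ of at most $k$ features. Put $L=\lceil\log_2(1/\epsilon)\rceil$ and*
$$N=\Big(\frac{2kd}{\lambda}\Big)^{Cd}\Big(\frac{\sigma^4}{\epsilon^4}+L\Big)\log\frac{pL}{\delta}.$$
*There is an algorithm that uses at most $N$ examples and time $\tilde O(pN)$. With probability at least $1-\delta$, it returns a polynomial $\hat f$ that involves only features in $S$ and satisfies $\|\hat f-f\|_2\le\epsilon$.*

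Without noise, the cost is nearly logarithmic in $1/\epsilon$. With noise, it is of order $\epsilon^{-4}$, whereas exhaustive search attains $\epsilon^{-2}$. The next result shows that this gap is inherent for fast statistical query algorithms.

A statistical query of tolerance $t$ returns $E\phi(\mathbf x,Y)$ to within $t$, for a chosen $\phi$ with values in $[-1,1]$. This is the accuracy that about $t^{-2}$ examples provide.

**Proposition 2.** *Let $\mathbf x\sim N(0,I_p)$, $\xi\sim N(0,1)$ and $f=2\epsilon\prod_{j\in S}X_j$, with $|S|=d$. Suppose that an algorithm uses queries of tolerance $4\epsilon^2$ and attains $\|\hat f-f\|_2\le\epsilon$ with probability at least $1/2$ for every $S$. Then it makes at least $\epsilon^2\{\frac12\binom pd-1\}$ queries in the worst case.*

### 4.2. Selection of monomials

For a polynomial with $s$ monomials, the preceding bounds contain the factor $s^{O(d)}$. Time quadratic in $p$ allows a fixed power of $s$.

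**Theorem 3.** *Assume Conditions 1 and 3. Let $f=\sum_\alpha c_\alpha\mathbf x^\alpha$ have at most $s$ monomials, each with $\theta\le|c_\alpha|\le1$, and let*
$$N=\Big(\frac{2d}{\lambda}\Big)^{Cd}\Big(\frac{s}{\theta\epsilon}\Big)^{C}(1+\sigma^4)\log\frac p\delta.$$
*There is an algorithm that uses at most $N$ examples and time $O(p^2N)$. With probability at least $1-\delta$, it returns a polynomial $\hat f$ that has exactly the monomials of $f$ and satisfies $|\hat f-f|_1\le\epsilon$.*

The proof uses the innovated transform $\Sigma^{-1}\mathbf x$ [10, 11], whose $j$th coordinate is independent of every feature except $X_j$. This transform cannot in general be estimated from $N$ examples. We need only approximate orthogonality, which is attainable without sparsity, as in the debiased Lasso [15]. We then find the monomials in lexicographic order, following [2].

## 5. Discussion

For Gaussian features, neither unknown correlation nor the absence of heredity prevents polynomial regression in nearly linear time from logarithmically many examples. The constants have not been optimized.

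Several limitations remain. Our bounds contain a factor $d^{O(d)}$ or larger, whereas the noiseless single-monomial bound of [1] is polynomial in the number of relevant variables. With noise, exponential growth in $d$ is unavoidable. For standard normal $\xi$, the laws of one example under $f=\pm X_1\cdots X_d$ are within total variation distance $E|f|=(2/\pi)^{d/2}$.

We do not know whether the exponent $d^2$ in Theorem 1 can be reduced to $O(d)$, or whether Theorem 3 can be achieved in nearly linear time. Finally, the identity (2) uses both Gaussianity and the constancy of the noise variance. It would be interesting to find a substitute for other continuous designs.

## 6. Proofs of main theorems

### 6.1. Lemmas

For a polynomial $g$ of degree at most $r$ in $w$, we use the standard inequalities [14]
$$\|g\|_q\le(q-1)^{r/2}\|g\|_2\quad(q\ge2),\qquad \operatorname{var}(g)\le E|\nabla g|^2\le r\|g\|_2^2. \tag{4}$$
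With Hölder's inequality and Condition 1, they give
$$E|\mathbf x^\gamma|\le|\gamma|^{|\gamma|/2} \tag{5}$$
for every multi-index $\gamma$, where $|\gamma|=\sum_j\gamma_j$.

Under Condition 3, the distance from $v_j$ to the span of the other $v_i$ is at least $\sqrt\lambda$. Hence there is a vector $v_j^*$ with $\langle v_j^*,v_i\rangle=1\{i=j\}$ and $|v_j^*|\le\lambda^{-1/2}$. Since $D_{v_j^*}=\partial_j$, every polynomial $g$ of degree at most $d$ in $\mathbf x$ satisfies
$$\|\partial_jg\|_2\le\sqrt{d/\lambda}\,\|g\|_2. \tag{6}$$

Expectations are estimated by the median of means [13], taking real parts where needed. If $\|Z\|_2\le M$, this gives accuracy $\rho$ with failure probability $\delta'$ from $O((1+M^2/\rho^2)\log(1/\delta'))$ copies of $Z$. In particular, by (4), the $L^2$ norm of a given polynomial of degree at most $d$ can be estimated within a factor of 2 from $O(9^d\log(1/\delta'))$ examples.

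Quantities specified before a batch of examples is drawn share that batch, and each adaptive step uses a fresh batch. We choose $\delta'$ by a union bound and argue on the event that all estimates succeed. An algorithm aborts if it exceeds its stated budget.

**Lemma 1.** *Let $g$ be a polynomial of degree at most $2d$ in $w$, and let $\Pi=\prod_{a=1}^l\langle u_a,\tilde w\rangle$ with $0\le l\le2d$. Then*
$$E[g\Pi]=E[D_{u_1}\cdots D_{u_l}g].$$
*If all $|u_a|\le2$, then $\|g\Pi\|_2\le(K/2)\|g\|_2$. Under Condition 1, identity (2) holds, and $\|Y^2\Pi\|_2\le K(3^d+\sigma^2)$ when all $|u_a|\le2$.*

*Proof.* Since $\omega^2+\omega^4=-1$, every $b\in\mathbb R^p$ satisfies
$$E\big[g(w)e^{\langle b,\tilde w\rangle}\big]=E\big[g(w)e^{\langle b,w\rangle-|b|^2/2}\big]=Eg(w+b).$$
Differentiating at $b=0$ gives the identity.

Next, $\|\langle u_a,\tilde w\rangle\|_q\le6\sqrt q$, so Hölder's inequality gives $\|\Pi\|_4\le(288d)^d$. Also $\|g\|_4\le3^d\|g\|_2$ by (4), and $(864d)^d\le K/2$. This proves the norm bound.

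Finally, $E(Y^2\mid w,w',w'')=F^2+E\xi^2$, and the constant has zero derivatives. This gives (2). The last bound follows from $Y^2\le2F^2+2\xi^2$, $\|F^2\|_2\le3^d$ and the independence of $\xi$. ∎

**Lemma 2.** *Suppose that $\|F\|_2\le1$ and $|T_l(u)|\le\eta$ for $1\le l\le2d$, where $0<\eta\le1$. Then $\|D_uF\|_2\le2d\,\eta^{1/(2d)}$.*

*Proof.* Let $t_0=\eta^{-1/(2d)}\ge1$. For $|t|\le t_0$, Taylor's formula gives
$$EF(w+tu)^2=EF^2+\sum_{l=1}^{2d}\frac{t^l}{l!}T_l(u)\le1+(e-1)\eta t_0^{2d}=e.$$
The function $q(t)=E[F(w+tu)\,D_uF(w)]$ is a polynomial of degree at most $d$. It satisfies $q'(0)=\|D_uF\|_2^2$, and $|q|\le\sqrt e\,\|D_uF\|_2$ on $[-t_0,t_0]$. Bernstein's inequality [5] states that $|q'(0)|\le(d/t_0)\max_{|t|\le t_0}|q(t)|$, and the claim follows. ∎

The next lemma is a form of relaxed greedy approximation; see [3].

**Lemma 3.** *Let $|a|\le M$, $J\subseteq\{1,\dots,p\}$ and $\nu>0$. Suppose that $\langle a-z,v\rangle$ can be estimated within $\nu/4$ for stored vectors with $|z|\le2M$ and $|v|\le1$. Then at most $1+4M^2/\nu^2$ rounds, each of $|J|+1$ estimates, produce a combination $z$ of at most $4M^2/\nu^2$ of the vectors $v_i$, $i\in J$, such that*
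$$|a-z|\le|a|,\qquad\max_{i\in J}|\langle a-z,v_i\rangle|\le\nu,\qquad|\langle a-z,z\rangle|\le2M\nu.$$

*Proof.* Start from $z=0$. In each round, estimate $\langle a-z,v\rangle$ for $v\in\{v_i:i\in J\}\cup\{z/(2M)\}$. If some estimate exceeds $3\nu/4$ in absolute value, add $\pm\nu v/2$ to $z$, with the sign of that estimate. Otherwise stop.

As long as $|a-z|\le|a|$, all candidates have norm at most 1. An update then decreases $|a-z|^2$ by at least $\nu^2/2-\nu^2/4=\nu^2/4$. This preserves $|a-z|\le|a|$ and bounds the number of updates. The stopping rule gives the other two inequalities. ∎

**Lemma 4.** *Assume Condition 1. Let $\zeta$ consist of $m$ given linear forms in $\mathbf x$, and suppose that $\|f-E(f\mid\zeta)\|_2\le\epsilon/2$. From*
$$O\big(9^d(m+1)^{2d}(1+\sigma^2/\epsilon^2)\log(2/\delta)\big)$$
*examples one can find, with probability at least $1-\delta$, a polynomial $\hat f$ of degree at most $d$ in $\zeta$ with $\|\hat f-f\|_2\le\epsilon$. Apart from evaluating $\zeta$, the time per example is $\tilde O((m+2)^{O(d)})$.*

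*Proof.* The function $g=E(f\mid\zeta)$ is a polynomial of degree at most $d$ in $\zeta$. Least squares does not depend on the basis, so we analyze it in an $L^2$-orthonormal basis $\phi_1,\dots,\phi_D$ of such polynomials. Here $D\le(m+1)^d$.

The residual $r=Y-g$ is orthogonal to each $\phi_a$, and $\|r\|_4\le\sigma+3^{d/2}\epsilon$. With $n$ examples, let $\hat G$ be the empirical Gram matrix and let $\hat b$ be the empirical mean of $(r\phi_a)_a$. By (4),
$$E\|\hat G-I\|_F^2\le\frac{9^dD^2}n,\qquad E|\hat b|^2\le\frac{3^dD\|r\|_4^2}n.$$
The $L^2$ distance from the fit to $g$ is $|\hat G^{-1}\hat b|$. By Markov's inequality, it is at most $\epsilon/20$ with probability at least $0.9$ when $n=C9^dD^2(1+\sigma^2/\epsilon^2)$.

To amplify the probability as in [13], repeat the fit $O(\log(2/\delta))$ times, so that more than half of the fits have this accuracy. Estimate all pairwise distances within a factor of 2. Return a fit whose estimated distance to more than half of the fits is at most $\epsilon/5$. Every accurate fit qualifies, and every qualifying fit is within $2\epsilon/5+\epsilon/20<\epsilon/2$ of $g$. ∎

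### 6.2. Proof of Proposition 1

Consider one execution of (S3), and write $u=\hat u_j$, so that $|u|\le2$. By Lemma 1,
$$z^*=2E\big[F\,\nabla F\,\langle u,\tilde w\rangle^{l-1}\big].$$
The Cauchy–Schwarz inequality and the norm bound of Lemma 1 give
$$|\langle z^*,a\rangle|\le K\|D_aF\|_2\quad\text{for all }a. \tag{7}$$
In particular, $|z^*|\le R$ by (4). Substituting (1) into the formula for $z^*$ gives, in the same way,
$$z^*=\sum_i\beta_i^*v_i,\qquad\sum_i|\beta_i^*|\le K\sum_i\|\partial_if\|_2\le K\Lambda. \tag{8}$$

We first show that $z$ is far from $U$. We have $|\langle z^*,u\rangle|=|T_l(u)|\ge2\tau$, so $|\langle z^*,u_j\rangle|\ge3\tau/2$. Since $u_j\in U^\perp$ and $|u_j|\le1$, it follows that $|P_{U^\perp}z^*|\ge3\tau/2$. Hence
$$|P_{U^\perp}z|\ge\tau. \tag{9}$$

Let $q$ be the unit vector along $P_{U^\perp}z$. Then $\langle z^*,q\rangle\ge\tau/2$, and (7) gives $\|D_qF\|_2\ge\tau/(2K)$. The vectors $q$ from different executions are orthonormal. After $m$ executions, therefore,
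$$\frac{m\tau^2}{4K^2}\le E|\nabla F|^2\le d,$$
which says that $m\le m_0$.

For the second bound we may assume $m\ge2k$, because $\log_2m_0\ge2$. Let $Z$ be the matrix whose columns are the $m$ vectors $z$, and let $s_1\ge\dots\ge s_m$ be its singular values. By (9) and Gram–Schmidt orthogonalization, $\prod_is_i\ge\tau^m$. Also $s_1\le2R\sqrt m\le m_0\tau$.

By (7), every $z^*$ is orthogonal to $\{a:D_aF=0\}$, a subspace of codimension at most $k$. So $Z$ is within squared Frobenius distance $m\tau^2/64$ of a matrix of rank at most $k$. This gives
$$\sum_{i>k}s_i^2\le\frac{m\tau^2}{64}\le\frac{(m-k)\tau^2}{16}.$$
By the inequality of arithmetic and geometric means,
$$\tau^m\le(m_0\tau)^k(\tau/4)^{m-k}.$$
Thus $2^m\le4^{m-k}\le m_0^k$, and $m\le k\log_2m_0$.

At termination, $|T_l(\hat u_j)|\le4\tau$ for all $j$ and $l$. Lemma 2 and (4) give
$$\|D_{u_j}F\|_2\le2d(4\tau)^{1/(2d)}+\frac{\sqrt d\,\tau}{2R}\le\frac{\epsilon^2}{8\Lambda}+\tau\le\frac{\epsilon^2}{4\Lambda}.$$
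Substituting this into (3) completes the proof. ∎

### 6.3. Proof of Theorem 1

Let $Q=(2d\Lambda/\epsilon)^d$. Each of $K$, $R$, $1/\tau$ and $m_0$ is at most $Q^{O(1)}$. The vector $\bar w=(w-w')/\sqrt2$ is standard normal, and $\langle u,\bar w\rangle$ is observable for every stored $u$. We implement the three steps in turn.

For (S1), let $z_1,\dots,z_m$ be the vectors selected so far. They are linearly independent by (9). Regress $\langle v_j,\bar w\rangle$ on $\langle z_1,\bar w\rangle,\dots,\langle z_m,\bar w\rangle$ using $n$ copies of $\bar w$. Let $\hat u_j$ be $v_j$ minus the fitted combination of the $z_a$.

In an orthonormal basis of $U$, the design matrix $G$ has independent standard normal entries. The population residual $\langle u_j,\bar w\rangle$ is independent of the regressors. Given $G$, the error $\hat u_j-u_j$ therefore has law $N(0,|u_j|^2(G^TG)^{-1})$ in this basis. Take
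$$n=CR^2\tau^{-2}\{m+\log(1/\delta')\}.$$
Standard Gaussian tail bounds then give $G^TG\succeq(n/4)I$ and $|\hat u_j-u_j|\le\tau/(2R)$ with probability at least $1-\delta'$. The conditioning of $z_1,\dots,z_m$ plays no role.

For (S2), use (2) and the moment bound of Lemma 1.

For (S3), apply Lemma 3 with $a=z^*$, $M=R$, $J=\{1,\dots,p\}$ and
$$\nu=\frac{(\tau/8)^2}{K\Lambda+2R}.$$
The required inner products can be estimated because
$$\langle z^*,v\rangle=T_l(\hat u_j,\dots,\hat u_j,v),\qquad\langle z,v\rangle=E[\langle z,\bar w\rangle\langle v,\bar w\rangle].$$
By (8) and Lemma 3, the output satisfies
$$|z^*-z|^2=\langle z^*-z,z^*\rangle-\langle z^*-z,z\rangle\le(K\Lambda+2R)\nu=(\tau/8)^2.$$

It remains to count resources. Screening uses $Q^{O(1)}$ batches and makes $pQ^{O(1)}$ estimates. Each estimate has accuracy $Q^{-O(1)}$, and each averaged variable has $L^2$ norm at most $Q^{O(1)}(1+\sigma^2)$. Hence $Q^{O(1)}(1+\sigma^4)\log(p/\delta)$ examples suffice for total failure probability $\delta/2$. Every stored vector has $Q^{O(1)}$ nonzero coefficients, so the time per example is $pQ^{O(1)}$.

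Finally, let $\zeta$ consist of the linear forms in $\mathbf x$ whose coefficients are those of $z_1,\dots,z_m$. Then $E(f\mid\zeta)=E(F\mid P_Uw)$. By Proposition 1, Lemma 4 applies, and we use it with failure probability $\delta/2$. Since $m\le\min\{m_0,k\log_2m_0\}$,
$$(m+2)^d\le\min\big\{Q^{O(d)},\,(2kd\Lambda/\epsilon)^{O(d)}\big\}.$$
This gives the stated bounds. ∎

### 6.4. Proof of Theorem 2

We maintain a polynomial $\hat f$ of degree at most $d$ in the features of $S$, with $\|f-\hat f\|_2\le\Delta$. Initially $\hat f=0$ and $\Delta=1$. Each round will halve $\Delta$.

Put $b=\sqrt{d/\lambda}$. By (6), the response $(Y-\hat f)/\Delta$ satisfies Conditions 1 and 2 with $\Lambda=kb$ and noise level $\sigma/\Delta$. Apply Theorem 1 with accuracy $1/(40kb)$, multiply the output by $\Delta$, and add $\hat f$. This gives a polynomial $g$ with $\|g-f\|_2\le\Delta/(40kb)$. By (6),
$$\|\partial_jg-\partial_jf\|_2\le t:=\frac{\Delta}{40k}\quad\text{for all }j.$$

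Estimate each $\|\partial_jg\|_2$ within a factor of 2, evaluating the derivatives by the chain rule. Let $A$ be the set of indices whose estimate exceeds $2t$. If $j\notin S$, then $\|\partial_jg\|_2\le t$, so $A\subseteq S$. If $j\notin A$, then $\|\partial_jg\|_2\le4t$, so $\|\partial_jf\|_2\le5t$.

Take $U=\operatorname{span}\{v_j:j\in A\}$. The first inequality in (3), together with (1), gives
$$\|f-E(f\mid\mathbf x_A)\|_2\le\sum_{j\in S\setminus A}\|\partial_jf\|_2\le\Delta/8.$$
Lemma 4 now produces a polynomial in $\mathbf x_A$ within $\Delta/2$ of $f$, which becomes the new $\hat f$.

Run $L$ rounds, allowing failure probability $\delta/L$ in each. A round uses
$$(2kd/\lambda)^{O(d)}(1+\sigma^4/\Delta^4)\log(pL/\delta)$$
examples. The values of $\Delta$ decrease geometrically and all exceed $\epsilon$. Summing over the rounds gives the sample bound, and the time bound follows in the same way. ∎

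### 6.5. Proof of Proposition 2

We use the orthogonality argument of [4]. Put $a=2\epsilon$ and $\chi_S=\prod_{j\in S}X_j$. Let $E_S$ denote expectation under the model with target $a\chi_S$, and let $E_0$ denote expectation when $Y\sim N(0,1)$ is independent of $\mathbf x$.

The standard normal density $\varphi$ has $\int|\varphi''|\le1$, so
$$\int|\varphi(y-t)-\varphi(y)-ty\varphi(y)|\,dy\le t^2/2.$$
Taking $t=a\chi_S$ shows that every query $\phi$ satisfies
$$|E_S\phi-E_0\phi|\le a\,|E_0[\phi\,Y\chi_S]|+a^2/2.$$

The functions $Y\chi_S$ are orthonormal under $E_0$. By Bessel's inequality, the right side exceeds the tolerance $a^2$ for at most $4/a^2=\epsilon^{-2}$ sets $S$.

Let the oracle answer $E_0\phi$ whenever that answer is valid, and fix the algorithm's random bits. With $q$ queries, all but $q\epsilon^{-2}$ sets lead to the same output. Distinct targets are more than $2\epsilon$ apart, so this output is accurate for at most one set. Averaging over $S$ and the random bits gives $q\epsilon^{-2}+1\ge\frac12\binom pd$. ∎

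### 6.6. Proof of Theorem 3

Put $H=(4d)^{3d}$, $W=4d^{3/2}$ and $\kappa=\theta^2(\lambda/d)^d$. Define the accuracies
$$\eta=\min\Big\{\epsilon,\frac{\kappa}{20Hs}\Big\},\qquad\rho=\frac{\eta}{4sW^d},\qquad\nu=\frac{\lambda\rho}{16Hs^2}.$$

*Step 1: approximate innovations.* For each $j$, apply Lemma 3 with $a=v_j$, $M=1$ and $J=\{i:i\ne j\}$. Estimate inner products through $\bar w$ as in Section 6.3, and let the $p$ runs share their batches.

The residual $u=v_j-z$ satisfies $\lambda\le|u|^2\le1$, where the lower bound is Condition 3. Moreover, $|\langle u,v_i\rangle|\le\nu$ for $i\ne j$, and
$$\langle u,v_j\rangle=|u|^2+\langle u,z\rangle\ge\lambda-2\nu.$$
Estimate $\langle u,v_j\rangle$ within $\nu$. The estimate is at least $\lambda/2$, and dividing $u$ by it gives a stored vector $b_j$ with
$$|b_j|\le2/\lambda,\qquad\max_i\big|\langle b_j,v_i\rangle-1\{i=j\}\big|\le\nu':=2\nu/\lambda.$$

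*Step 2: averaged partial derivatives.* We have $D_{b_j}=\sum_i\langle b_j,v_i\rangle\partial_i$. On polynomials of degree at most $2d$ with the norm $|\cdot|_1$, the operator $\partial_j$ has norm at most $2d$, and $D_{b_j}-\partial_j$ has norm at most $2d\nu'$. By (5), $|Eg|\le(2d)^d|g|_1$ for such a polynomial $g$.

Expanding the product of operators and using Lemma 1, we obtain, for $|\gamma|\le2d$,
$$|E\partial^\gamma g|\le H|g|_1,\qquad\Big|E\Big[g\prod_j\langle b_j,\tilde w\rangle^{\gamma_j}\Big]-E\partial^\gamma g\Big|\le H\nu'|g|_1. \tag{10}$$

Suppose that $\hat f$ is known, has degree at most $d$, and that $r=f-\hat f$ has $|r|_1\le2s$. Using $Y-\hat f$ in place of $g$ in (10), we can estimate $E\partial^\gamma r$. Using $(Y-\hat f)^2$, we can estimate $E\partial^\gamma(r^2)$ for $\gamma\ne0$. In both cases the bias is at most $4s^2H\nu'=\rho/2$. We take enough examples to make the total error at most $\rho$.

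*Step 3: finding the next monomial.* Start from $\hat f=0$. We maintain a decomposition $r=h+e$. Here $h$ is the sum of the terms of $f$ not yet found, and $e=\sum_\alpha e_\alpha\mathbf x^\alpha$ is supported on the monomials already found. Step 4 shows that $|e|_1\le\eta$ throughout.

Consequently $|r|_1\le2s$ and $|r^2-h^2|_1\le3s\eta$. By (10), our estimate of $E\partial^\gamma(r^2)$ is within $\rho+3Hs\eta<\kappa/2$ of $E\partial^\gamma(h^2)$.

Suppose that $h$ is nonconstant, and let $\alpha$ be its lexicographically largest exponent. Write $\alpha^{(j)}=(\alpha_1,\dots,\alpha_j,0,\dots,0)$. By maximality of $\alpha$, the polynomial $\partial^{\alpha^{(j-1)}}h$ has degree exactly $\alpha_j$ in $X_j$, and $\partial^\alpha h=\alpha!\,c_\alpha$.

If a polynomial $g$ has degree $a$ in $X_j$, then $\partial_j^{2a}(g^2)=\binom{2a}a(\partial_j^ag)^2$, and all higher derivatives of $g^2$ in $X_j$ vanish. Induction on $j$ therefore gives
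$$\partial^{2\alpha^{(j)}}(h^2)=\prod_{i\le j}\binom{2\alpha_i}{\alpha_i}\,\big(\partial^{\alpha^{(j)}}h\big)^2.$$
Repeated use of (6) shows that $\|\partial^{\alpha^{(j)}}h\|_2^2\ge(\lambda/d)^d(\alpha!\,c_\alpha)^2\ge\kappa$. Hence
$$E\,\partial_j^{2a}\partial^{2\alpha^{(j-1)}}(h^2)\quad\text{is at least }\kappa\text{ for }a=\alpha_j,\text{ and is }0\text{ for }a>\alpha_j.$$

We can thus find $\alpha$ by scanning $j=1,\dots,p$. The exponent $\alpha_j$ is the largest $a\in\{1,\dots,d-|\alpha^{(j-1)}|\}$ whose estimate is at least $\kappa/2$, and is zero if there is none. The prefix $\alpha^{(j)}$ changes at most $d$ times, so a scan needs at most $d+1$ batches of at most $pd$ estimates each.

Having found $\alpha$, estimate $E\partial^\alpha r/\alpha!$ within $\rho$. Call the result $\hat c_\alpha$, and add $\hat c_\alpha\mathbf x^\alpha$ to $\hat f$. If $h$ is constant, the scan returns $\alpha=0$. In that case we estimate the constant term in the same way and stop.

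*Step 4: accumulation of errors.* With $e_\alpha=c_\alpha-\hat c_\alpha$, the identity $\partial^\alpha h=\alpha!\,c_\alpha$ and (5) give
$$|e_\alpha|\le\rho+\sum_{\alpha'}|e_{\alpha'}|\binom{\alpha'}{\alpha}d^{|\alpha'-\alpha|/2}.$$
The sum runs over previously found exponents $\alpha'\ne\alpha$ that dominate $\alpha$ coordinatewise.

Let $\mathcal E=\sum_\alpha W^{|\alpha|}|e_\alpha|$, summed over the at most $s+1$ exponents processed so far. Multiply the preceding inequality by $W^{|\alpha|}$, sum over $\alpha$, and use the binomial theorem. This gives
$$\mathcal E\le(s+1)W^d\rho+\big\{(1+\sqrt d/W)^d-1\big\}\mathcal E\le(s+1)W^d\rho+\mathcal E/2.$$
Therefore $|e|_1\le\mathcal E\le4sW^d\rho=\eta$, which closes the induction.

At the end, all nonconstant monomials of $f$ have been found and no other nonconstant monomial has been included. Since $\eta<\theta/2$, their estimated coefficients are nonzero. Delete the constant term if its estimate is smaller than $\theta/2$ in absolute value. This identifies the support exactly and does not increase the error.

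Finally, $1/\rho$, $1/\nu$ and the number of batches are at most $(2d/\lambda)^{O(d)}\{s/(\theta\epsilon)\}^{O(1)}$. By Lemma 1, (5) and $|b_j|\le2/\lambda$, the $L^2$ norms of the averaged variables obey the same bound multiplied by $1+\sigma^2$. Each batch serves $O(p^2+pd)$ estimates. The stated sample size and running time follow. ∎

## References

[1] Andoni, A., Dudeja, R., Hsu, D. and Vodrahalli, K. (2019). Attribute-efficient learning of monomials over highly-correlated variables. *ALT*, PMLR **98** 127–161.

[2] Andoni, A., Panigrahy, R., Valiant, G. and Zhang, L. (2014). Learning sparse polynomial functions. *SODA*.

[3] Barron, A., Cohen, A., Dahmen, W. and DeVore, R. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.* **36**.

[4] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

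[5] Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

[6] Chen, S. and Meka, R. (2020). Learning polynomials of few relevant dimensions. *COLT*. arXiv:2004.13748.

[7] Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint.

[8] Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. Preprint.

[9] Dudeja, R. and Hsu, D. (2018). Learning single-index models in Gaussian space. *COLT*.

[10] Fan, Y., Kong, Y., Li, D. and Zheng, Z. (2015). Innovated interaction screening for high-dimensional nonlinear classification. *Ann. Statist.* **43** 1243–1272.

[11] Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38**.

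[12] Hao, N. and Zhang, H. H. (2014). Interaction screening for ultrahigh-dimensional data. *J. Amer. Statist. Assoc.* **109**.

[13] Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* **17**.

[14] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

[15] Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**.

[16] Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *Ann. Statist.* **42**.

[17] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *FOCS*. arXiv:2106.09207.

[18] Kong, Y., Li, D., Fan, Y. and Lv, J. (2017). Interaction pursuit in high-dimensional multi-response regression via distance correlation. *Ann. Statist.* **45**.

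[19] Rosasco, L., Villa, S., Mosci, S., Santoro, M. and Verri, A. (2013). Nonparametric sparsity and regularization. *J. Mach. Learn. Res.* **14**.

[20] Thanei, G.-A., Meinshausen, N. and Shah, R. D. (2018). The xyz algorithm for fast interaction search in high-dimensional data. *J. Mach. Learn. Res.* **19**.

[21] Yang, S., Shen, Y. and Sanghavi, S. (2019). Interaction hard thresholding: Consistent sparse quadratic regression in sub-quadratic time and space. *NeurIPS*. arXiv:1911.03034.
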